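# MULTIVARIATE DIRECTIONALLY MONOTONE, RIGID-BODY EQUIVARIANT LOCATION ESTIMATORS THAT RESIST TWO OUTLIERS ARE TRANSCENDENTAL

Claude

*Autonomous unpublished manuscript*

SUMMARY. Permutation invariant, directionally monotone, rigid-body equivariant location estimators in $\mathbf R^d$, $d\ge2$, are studied. Suppose such an estimator is scale equivariant and resists two outliers at some sample. Then its one-sided derivatives at the edge of exact fit are determined up to one positive constant, and they are Gaussian integrals over polyhedral cones. For odd $n\ge5$ and the best breakdown point they equal those of the orthomedian. It follows, with or without scale equivariance, that an estimator in the class which is semialgebraic, or definable from arithmetic and the exponential function, has breakdown point at most $2/n$ at every sample. An average of incenters of triangles attains this bound.

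*AMS subject classification.* Primary 62H12, 62F35; Secondary 03C64, 52A20.

*Key words and phrases.* Monotonicity, breakdown point, equivariance, orthomedian, solid angle.

## 1. Introduction

Let $T$ be a location estimator defined at every sample $X^n=\{x_1,\dots,x_n\}$ in $\mathbf R^d$. All estimators below are permutation invariant. We call $T$ *rigid-body equivariant* if $T(AX^n+b)=AT(X^n)+b$ for all orthogonal $A$ and all $b$, and *scale equivariant* if $T(sX^n)=sT(X^n)$ for $s>0$. The replacement breakdown point $\mathrm{RBP}(T,X^n)$ of Donoho and Huber (1983) is the least fraction of $X^n$ whose replacement can make $T$ unbounded. We say that $T$ *resists two outliers* at $X^n$ if $\mathrm{RBP}(T,X^n)\ge3/n$.

On the line, the median is monotone and equivariant and has the best breakdown point. Bassett (1991) showed that these properties characterize it for odd $n$. Zuo (2000) asked whether monotonicity, affine equivariance and the best breakdown point can coexist when $d\ge2$. His own notion of monotonicity turns out to admit only the mean, up to a constant (Theorem 2.1). The question has substance for rigid-body equivariance and the weaker *directional* monotonicity of Ghosh and Sengupta (1999), which Zuo also discusses.

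For that notion the negative results we know of treat one estimator at a time. Zuo (2000, Remark 5.1) rules out the $L_1$-, halfspace and simplicial medians. There is also a positive example: the orthomedian of Grübel (1996), which is the projection median of Durocher and Kirkpatrick (2009) and Basu *et al.* (2012). Unlike the other three, it is defined by an integral over directions.

We show that this integral is forced. Let $T$ be directionally monotone, rigid-body equivariant and scale equivariant, with $d\ge2$. Let $m$ be the largest number of points that can be moved away from $\{0,\dots,0\}$ without ever moving $T$. If $m\ge2$, there is a $\kappa\in(0,1]$ such that, for all $x$ and all nonzero $y_1,\dots,y_m$,

$$\lim_{t\downarrow0}\frac{T(tx,y_1,\dots,y_m,0,\dots,0)}{t}=2\kappa\,E\big[Z\,(Z'x)_+\,\mathbf I(Z'y_1>0,\dots,Z'y_m>0)\big].\tag{1.1}$$

Here and below $Z$ is standard normal in $\mathbf R^d$. This is a multivariate counterpart of Bassett's theorem. It shows that the solid angle of every cone cut out by $m$ halfspaces can be read off from $T$.

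The usual robust estimators are built from arithmetic, comparisons, exponentials, logarithms and finite-dimensional optimization, and these operations cannot produce an angle. We deduce that no estimator built in this way is directionally monotone, rigid-body equivariant and resistant to two outliers. Resistance to one outlier is possible.

Three earlier works are related in spirit or method. Bajaj (1988) proved that one particular estimator, the $L_1$-median, cannot be expressed by radicals. Schneider (1971) characterized the Steiner point, another integral over directions, by additivity, equivariance and continuity; here an additivity property has to be derived from monotonicity. Jia (2026) uses limits at infinity of bounded monotone maps, as we do, in a rigidity argument for strategyproof aggregation.

Section 2 compares the two notions of monotonicity and gives examples. Section 3 proves (1.1). Section 4 derives the sharp breakdown bound and a consequence for tail behavior.

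## 2. Notions of Monotonicity

Throughout, $d\ge2$ and $n\ge3$. Zuo (2000) calls $T$ monotone if, for every unit vector $u$, the inequalities $u'x_i\le u'x_i^*$ for all $i$ imply $u'T(X^n)\le u'T(X^{*n})$. A standard argument for Pexider's equation (Aczél, 1966) disposes of this notion.

THEOREM 2.1. *A translation equivariant estimator that is monotone in this sense is the sample mean plus a constant.*

PROOF. Subtract $T(0,\dots,0)$. The hypothesis makes $u'T$ a function of $(u'x_1,\dots,u'x_n)$. Let $a,b\in\mathbf R^n$ list two different coordinates of the data. The corresponding coordinates of $T$, and their sum, have the forms $f_1(a)$, $f_2(b)$ and $f(a+b)$. Hence $f_1=f_2=f$ is additive. Being nondecreasing, it is linear. Permutation invariance and translation equivariance make it the mean. □

DEFINITION 2.1 (Ghosh and Sengupta, 1999). $T$ is *directionally monotone* if
$$u'T(x_1,\dots,x_n)\le u'T(x_1+c_1u,\dots,x_n+c_nu)$$
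for all samples, all unit vectors $u$ and all $c_i\ge0$. We write $\mathcal M$ for the class of directionally monotone, rigid-body equivariant estimators.

Let $\psi$ denote $T$ as a function of one observation, the others being fixed. Directional monotonicity says exactly that every such $\psi$ is a *monotone map*, which is the left inequality in
$$0\le(a-b)'(\psi(a)-\psi(b))\le\|a-b\|^2.\tag{2.1}$$
For $T\in\mathcal M$, the right inequality follows by moving the remaining observations by $a-b$ as well.

LEMMA 2.1. *Let $T\in\mathcal M$.*

(i) *$T(X^n)$ lies in the convex hull of $X^n$.*

(ii) *If two samples in the ball $\|x\|\le M$ differ in one observation, by distance $\delta$, then their estimates differ by at most $5\sqrt{M\delta}$.*

PROOF. (i) Move all points in direction $u$ onto the hyperplane $u'x=\max_iu'x_i$. Reflection in this hyperplane fixes the new sample, so the new estimate lies in the hyperplane. Thus $u'T(X^n)\le\max_iu'x_i$ for every unit $u$.

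(ii) Let $a,b$ be the two values of the observation, and let $z=a+tu$ with $t>0$ and $\|u\|=1$. By (2.1), $u'(\psi(z)-\psi(a))\le t$. By (2.1) and (i),
$$t\,u'(\psi(b)-\psi(z))\le(a-b)'(\psi(z)-\psi(b))\le\delta(2M+t).$$
So $\|\psi(b)-\psi(a)\|\le t+\delta+2M\delta/t$. Take $t=\sqrt{2M\delta}\ge\delta$. □

EXAMPLE 2.1. The orthomedian is
$$\mathrm{OM}(X^n)=E[Z\,\mathrm{Med}(Z'x_1,\dots,Z'x_n)].$$
It is rigid-body and scale equivariant. Moving points in direction $u$ changes the median by zero or by an amount with the sign of $u'Z$, so $\mathrm{OM}\in\mathcal M$. If fewer than half of the points are replaced, the median is at most $\|Z\|\max_i\|x_i\|$ in absolute value. Thus OM has the best breakdown point, $\lfloor(n+1)/2\rfloor/n$. □

EXAMPLE 2.2. The incenter of three points is
$$\mathrm{In}(a,b,c)=\frac{\|b-c\|\,a+\|c-a\|\,b+\|a-b\|\,c}{\|b-c\|+\|c-a\|+\|a-b\|},\qquad \mathrm{In}(a,a,a)=a.$$
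Let $\mathrm{IC}(X^n)$ be its average over all triples of observations. This estimator is semialgebraic, rigid-body equivariant and scale equivariant. The triangle inequality gives $\|\mathrm{In}(a,b,c)-b\|\le\|b-c\|$, so $\mathrm{RBP}(\mathrm{IC},X^n)\ge2/n$.

To see that $\mathrm{IC}\in\mathcal M$, we check that $a\mapsto\mathrm{In}(a,b,c)$ is monotone. It is constant if $b=c$. Otherwise it is locally Lipschitz, so it suffices that its Jacobian $J$ satisfy $h'Jh\ge0$ at nondegenerate triangles. The matrix $J$ preserves the directions in the plane of the triangle and acts as a positive scalar on their orthogonal complement.

Let $A,B$ be the angles at $a,b$, and let $p,q$ be the unit vectors pointing from $b,c$ toward $a$. We have
$$p'(\mathrm{In}-b)=\tfrac12(\|a-b\|+\|b-c\|-\|a-c\|),$$
so $p'Jp=\sigma:=(1-\cos A)/2$. Moving $a$ along $p$ leaves the bisector at $b$ unchanged, so $Jp$ is parallel to that bisector. Since $B/2\le A+B/2\le\pi-B/2$,
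$$|q'Jp|=\sigma\,|\cos(A+B/2)|/\cos(B/2)\le\sigma.$$
Symmetrically, $q'Jq=\sigma$ and $|p'Jq|\le\sigma$. Hence $(sp+tq)'J(sp+tq)\ge\sigma(|s|-|t|)^2\ge0$. □

## 3. Exact Fit and Characterization

In this section $T\in\mathcal M$ is scale equivariant.

### 3.1 *Exact fit*

Write $T[x_1,\dots,x_k]$ for $T(x_1,\dots,x_k,0,\dots,0)$. By Lemma 2.1(i) and equivariance, $k$ copies of $y$ give $T[y,\dots,y]=c_ky$, where
$$0=c_0\le c_1\le\dots\le c_n=1,\qquad c_k+c_{n-k}=1.$$
Put $m=\max\{k:c_k=0\}$, so that $m\le(n-1)/2$. If $m+1$ points of any sample are replaced by $Ru$, then $T/R\to c_{m+1}u$ as $R\to\infty$, by Lemma 2.1(ii). Therefore
$$\mathrm{RBP}(T,X^n)\le(m+1)/n\quad\text{for every }X^n.\tag{3.1}$$

Assume $m\ge1$. Define
$$G(x;y_1,\dots,y_m)=T[x,y_1,\dots,y_m],\qquad\kappa=\lim_{R\to\infty}u'G(u;Ru,\dots,Ru),$$
where $u$ is any unit vector. The limit is monotone, and $0<c_{m+1}\le\kappa\le1$ by (2.1).

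LEMMA 3.1. *$\|G(x;y_1,\dots,y_m)\|\le3\|x\|$. Moreover $x'G\ge0$ and $y_j'G\ge0$ for all $j$.*

PROOF. Fix a unit vector $u$. For any one-observation map $\psi$, scale equivariance and Lemma 2.1(ii) give $\psi(Ru)/R\to c_1u=0$. Dividing $(Ru-y)'(\psi(Ru)-\psi(y))\ge0$ by $R$, we get $u'\psi(y)\le\sup_{R>0}u'\psi(Ru)$. Apply this to $y_1,\dots,y_m$ in turn, and then increase the $m$ radii to a common value. This gives
$$u'G(x;y_1,\dots,y_m)\le\sup_{R>0}u'\phi_R(x),\qquad\phi_R(x)=G(x;Ru,\dots,Ru).$$

Let $r=\|x\|$. Since $\phi_R(0)=0$, we may assume $r>0$. By (2.1) and Lemma 2.1(i), $x'\phi_R(x)\le r^2$ and $\phi_R(ru)=\gamma ru$ with $0\le\gamma\le1$. Monotonicity between $x$ and $ru$ yields
$$r\,u'\phi_R(x)\le x'\phi_R(x)+\gamma r(r-u'x)\le3r^2.$$
This proves the bound. By permutation invariance, $G$ then vanishes whenever one of its arguments does. The remaining claims follow from (2.1). □

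Taking $x=0$ shows that $m$ is the number described in the introduction.

### 3.2 *Three lemmas*

Call a bounded map $\psi$, defined on the unit sphere or on all nonzero vectors, *extremal* if
$$y'\psi(y)\ge y'\psi(z)\quad\text{for all }y,z.$$
Then $y'\psi(y)$ agrees with the convex, positively homogeneous function $h(y)=\sup_zy'\psi(z)$, and $\psi(y)$ is a subgradient of $h$ at $y$.

Put $e(\theta)=(\cos\theta,\sin\theta)'$, $v_\alpha=e(\alpha+\pi/2)$ and $w_\beta=-v_\beta$. For $\alpha<\beta<\alpha+\pi$, the set
$$C[\alpha,\beta]=\{z:v_\alpha'z\ge0,\ w_\beta'z\ge0\}$$
is the cone generated by $e(\theta)$, $\alpha\le\theta\le\beta$. The first lemma derives additivity from monotonicity.

LEMMA 3.2. *Let $\Phi(v,w)\in\mathbf R^2$ be defined and bounded for unit vectors $v,w\in\mathbf R^2$. Suppose it is extremal in each argument, and that $v'\Phi(v,w)\ge0$ and $w'\Phi(v,w)\ge0$. Then there is a unique finite measure $\mu$ on the circle such that, whenever $\alpha<\beta<\alpha+\pi$ and $\alpha,\beta$ are not atoms,*
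$$\Phi(v_\alpha,w_\beta)=\int_\alpha^\beta e\,d\mu,\qquad v_\alpha'\Phi(v_\alpha,v_\alpha)=\int(v_\alpha'e)_+\,d\mu.\tag{3.2}$$
*If $v'\Phi(v,v)$ is differentiable in $v$, then for all linearly independent $v,w$,*
$$v'\Phi(v,w)+v'\Phi(-w,v)=v'\Phi(v,v).\tag{3.3}$$

PROOF. Let $f(\alpha,\beta)=\Phi(v_\alpha,w_\beta)$ on the strip $0<\beta-\alpha<\pi$. The hypotheses give $f(\alpha,\beta)\in C[\alpha,\beta]$ and, for small $\delta>0$,
$$f(\alpha,\beta)-f(\alpha+\delta,\beta)\in C[\alpha,\alpha+\delta],\qquad f(\alpha,\beta+\delta)-f(\alpha,\beta)\in C[\beta,\beta+\delta].$$
Let $\ell$ be a vector with $\ell'e>0$ on $[\alpha,\beta]$. Near $(\alpha,\beta)$, the function $\ell'f$ is then nonincreasing in its first variable and nondecreasing in its second. Such vectors $\ell$ span the plane, so $f$ is Lebesgue measurable.

By extremality, $v_\alpha'f$ is Lipschitz in $\alpha$, with derivative $(\partial_\alpha v_\alpha)'f$ almost everywhere. Hence $v_\alpha'\partial_\alpha f=0$ in the sense of distributions. Likewise $w_\beta'\partial_\beta f=0$. The distribution $\partial_\alpha\partial_\beta f$ is therefore orthogonal to the independent vectors $v_\alpha$ and $w_\beta$, so it vanishes.

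It follows that $\partial_\alpha f=-e(\alpha)\mu(\alpha)$ and $\partial_\beta f=e(\beta)\nu(\beta)$ for periodic scalar distributions $\mu,\nu$. They are nonnegative by the monotonicity of $\ell'f$, so they are measures. Thus $f=B(\beta)-A(\alpha)$ almost everywhere, where $A,B$ are right continuous, $dA=e\,d\mu$ and $dB=e\,d\nu$.

By right continuity, $B(\beta)-A(\alpha)\in C[\alpha,\beta]$ throughout the strip. Letting $\beta\downarrow\alpha$ shows that $B-A=\lambda e$ for a scalar function $\lambda$. But then
$$0=v_\theta'\,d(B-A)=\lambda\,d\theta,$$
so $A=B$. This proves the first formula in (3.2) almost everywhere. The monotonicity of $\ell'f$ extends it to every point where its right side is continuous. That formula determines $\mu$.

Next, $v'\Phi(v,w)\le v'\Phi(v,v)$ and $w'\Phi(v,w)\ge w'\Phi(v,v)$. As $\Phi$ is bounded, $v'\Phi(v,w)\to v'\Phi(v,v)$ when $w\to v$. Letting $\beta\uparrow\alpha+\pi$ gives the second formula. Both of its sides are continuous in $\alpha$, so it holds for every $\alpha$.

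An atom of $\mu$ would give the convex function $v\mapsto\int(v'e)_+d\mu$ a kink. Under the last hypothesis there are therefore no atoms. Since $\Phi(-w_\beta,v_\alpha)=f(\beta,\alpha+\pi)$, splitting $(\alpha,\alpha+\pi)$ at $\beta$ gives (3.3) for the pair $(v_\alpha,w_\beta)$. Reversing the orientation of the plane covers the remaining pairs. □

LEMMA 3.3. *Let $\mu_a$, $a\in\mathbf R^2$, be finite measures on the circle. Suppose that rotating $a$ rotates $\mu_a$ by the same angle, and that $\mu_a\ge\mu_b$ on the arc where $(a-b)'e>0$. Then there is a nondecreasing $g$ with $d\mu_a=g(a'e(\theta))\,d\theta$ for all $a\ne0$.*

PROOF. For small $\delta>0$ let $g_\delta(s)=\mu_{se(0)}((-\delta,\delta))/(2\delta)$. This is nonnegative and nondecreasing in $s$. Given $a$ and $\theta$, put $s=a'e(\theta)$ and $\eta=(\|a\|+1)\tan\delta$. Comparing $a$ with $(s\pm\eta)e(\theta)$ gives
$$g_\delta(s-\eta)\le\frac{\mu_a((\theta-\delta,\theta+\delta))}{2\delta}\le g_\delta(s+\eta).$$
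The middle term integrates over $\theta$ to the total mass of $\mu_a$. Taking $\|a\|$ large, the left inequality shows that the $g_\delta$ stay locally bounded as $\delta\to0$.

By Helly's theorem, $g_\delta\to g$ along a sequence, with $g$ nondecreasing. For $a\ne0$, both outer terms then converge boundedly to $g(a'e(\theta))$ for almost every $\theta$. The middle term converges weakly to $\mu_a$. □

LEMMA 3.4. *Let $r\ge3$, and let $H:(\mathbf R^d\setminus\{0\})^r\to\mathbf R^d$ be continuous. Suppose that in each argument $H$ is positively homogeneous of degree zero and is the gradient of a Lipschitz function. Suppose also that in each pair of arguments, the others being fixed,*
$$H(v,v)=0,\qquad H(v,w)=-H(-w,v).\tag{3.4}$$
*Then $H=0$.*

PROOF. For $k=(k_1,\dots,k_r)$ consider the Hermite coefficient
$$M_k=E\big[D_1^{k_1}\cdots D_r^{k_r}H(Z_1,\dots,Z_r)\big].$$
Here the $Z_j$ are independent copies of $Z$, and the derivatives are transferred to the normal density. Since $H$ is bounded and continuous, it suffices to show that every $M_k$ vanishes.

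The tensor $M_k$ has one index for the value of $H$ and one for each derivative. The gradient property lets us exchange the first index with any other, so $M_k$ is fully symmetric. Write tr for contraction of two indices, and $\epsilon_j$ for the $j$th unit multi-index. Differentiating Euler's relation $\sum_ay_{ja}\,\partial H/\partial y_{ja}=0$ and integrating by parts gives
$$\operatorname{tr}M_{k+2\epsilon_j}=-k_jM_k.\tag{3.5}$$
If $i\ne j$ and $k_i\ge2$, the same trace can be evaluated by applying (3.5) in argument $i$. Hence
$$k_jM_k=(k_i-2)\,M_{k-2\epsilon_i+2\epsilon_j}.\tag{3.6}$$

The second identity in (3.4) gives $M_k=-(-1)^{k_j}M_{k^*}$, where $k^*$ is $k$ with entries $i$ and $j$ exchanged. Using this twice shows that $M_k=0$ unless all entries of $k$ have the same parity.

Suppose all entries are even. If two are positive, repeated use of (3.6) gives $M_k=0$. Otherwise two entries are zero, because $r\ge3$, and exchanging them gives $M_k=-M_k$.

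Suppose all entries are odd. By (3.6), $M_k$ is a multiple of some $M_{(1,1,l)}$, where $l=(l_3,\dots,l_r)$ has odd entries. Give $Z_1,Z_2$ cross-covariance $\rho I_d$, $0\le\rho<1$, keeping the other $Z_j$ independent. Put
$$N(\rho)=E_\rho\big[D_3^{l_3}\cdots D_r^{l_r}H\big].$$
By Mehler's formula and (3.5),
$$N(\rho)=\sum_{p\text{ odd}}\frac{\rho^p}{p!}\operatorname{tr}^pM_{(p,p,l)}=\sum_{q\ge0}\frac{((2q-1)!!)^2\rho^{2q+1}}{(2q+1)!}\operatorname{tr}M_{(1,1,l)}=(\arcsin\rho)\operatorname{tr}M_{(1,1,l)}.$$
Now $N(\rho)$ is the expectation of a bounded function of $(Z_1,Z_2)$ that is continuous at nonzero arguments and vanishes on the diagonal. So $N(\rho)\to0$ as $\rho\to1$, and $\operatorname{tr}M_{(1,1,l)}=0$ for every such $l$. Replacing $l_3$ by $l_3+2$ and using (3.5) gives $M_{(1,1,l)}=0$. □

### 3.3 *The characterization*

Let $\Lambda(x;y_1,\dots,y_m)$ denote the right side of (1.1).

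THEOREM 3.1. *Let $d\ge2$, and let $T\in\mathcal M$ be scale equivariant with $m\ge2$. By (3.1), $m\ge2$ holds if $T$ resists two outliers at some sample. Then, for all $x$ and all nonzero $y_1,\dots,y_m$,*
$$\lim_{R_1,\dots,R_m\to\infty}T(x,R_1y_1,\dots,R_my_m,0,\dots,0)=\Lambda(x;y_1,\dots,y_m).$$
*In particular (1.1) holds.*

PROOF. Let $\mathcal L$ be the set of cluster points, for pointwise convergence, of the functions $G(x;R_1y_1,\dots,R_my_m)$ as $\min_jR_j\to\infty$. Here the $y_j$ range over nonzero vectors. By Lemma 3.1 and Tychonoff's theorem, $\mathcal L$ is nonempty and compact, and it suffices to prove $\mathcal L=\{\Lambda\}$.

The set $\mathcal L$ is invariant under positive rescaling of any $y_j$. Each $F\in\mathcal L$ is orthogonally equivariant and monotone in every argument, and it satisfies
$$\|F\|\le3\|x\|,\qquad y_j'F\ge0,\qquad u'F(su;u,\dots,u)=\kappa s_+\quad(\|u\|=1,\ s\in\mathbf R).\tag{3.7}$$
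For $s>0$ the last identity comes from the definition of $\kappa$. For $s<0$ it comes from the two sign conditions in Lemma 3.1.

The function $\Lambda$ has all these properties, and it is extremal in every $y_j$. Turning one $y_j$ through an angle $\theta$ changes $\Lambda$ by at most $2\kappa d\|x\|\theta/\pi$. Consequently $y_j'\Lambda$ is differentiable in $y_j\ne0$, with gradient $\Lambda$. Uniqueness of subgradients gives the following principle.

(∗) *Suppose $F$ is extremal in $y_j$. If, with the other arguments fixed, $y_j'F=y_j'\Lambda$ for a dense set of unit vectors $y_j$, then $F=\Lambda$ for all $y_j\ne0$.*

In Steps 1 and 2 we assume that $F\in\mathcal L$ is extremal in every $y_j$, and we prove $F=\Lambda$. By (∗), it is enough to treat unit vectors $y_j$.

Partition $\{1,\dots,m\}$ into $r$ blocks and give the $y_j$ in each block a common value. Call the resulting functions $F_r$ and $\Lambda_r$. Changing the members of a block one at a time shows that they are extremal in each block variable, so (∗) applies to them too. We prove $F_r=\Lambda_r$ for all partitions, by induction on $r$.

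*Step 1: one or two blocks.* Take any partition into two blocks; one exists because $m\ge2$. Fix an oriented two-dimensional subspace $W$, with orthogonal projection $\Pi$, and a vector $z\perp W$. For $a\in W$, Lemma 3.2 applies to
$$\Phi_a(v,w)=\Pi F_2(a+z;v,w),\qquad v,w\in W,$$
and yields a measure $\mu_a$.

Equivariance under rotations of $W$ that fix $W^\perp$ shows that $\mu_a$ rotates with $a$. Monotonicity in $x$ gives
$$\int_\alpha^\beta(a-b)'e\,d(\mu_a-\mu_b)\ge0$$
for all short arcs with endpoints outside a countable set. Thus $\mu_a\ge\mu_b$ where $(a-b)'e>0$. By Lemma 3.3, $d\mu_a=g_z(a'e)\,d\theta$ for $a\ne0$. The second formula in (3.2) now gives, for unit $v\in W$ and $s>0$,
$$v'F(\pm sv+z;v,\dots,v)=\frac2s\int_0^s\frac{t\,g_z(\pm t)}{\sqrt{s^2-t^2}}\,dt.\tag{3.8}$$
This is Abel's integral equation, so its left side determines $g_z$ almost everywhere. The same construction applies to $\Lambda$ and gives functions $g_z^*$.

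For $z=0$, the left sides for $F$ and $\Lambda$ agree by (3.7). So $g_0=g_0^*$ almost everywhere, and (3.2) gives
$$v'F(x;v,\dots,v)=v'\Lambda(x;v,\dots,v)\qquad(x,v\in W).$$
Any two vectors lie in some $W$, so (∗) gives $F_1=\Lambda_1$.

The left sides of (3.8) therefore agree for every $z$, and $g_z=g_z^*$ almost everywhere. The first formula in (3.2) gives $v'F_2(x;v,w)=v'\Lambda_2(x;v,w)$ whenever $v,w$ are independent and $v'x\ne0$. For fixed $w$ and $x\ne0$, such $v$ are dense, so $F_2=\Lambda_2$ by (∗). At $x=0$ both functions vanish.

*Step 2: $r\ge3$ blocks.* Fix $x$ and let $H=F_r-\Lambda_r$. By induction, $H$ vanishes when two block variables coincide. Display any two block variables and fix the rest. Then $v'F_r(v,v)=v'\Lambda_r(v,v)$ is differentiable. Applying (3.3) to the projection of $F_r$ on the plane of $v$ and $w$ gives
$$v'F_r(v,w)+v'F_r(-w,v)=v'\Lambda_r(v,v).\tag{3.9}$$
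This extends to $v=\pm w$ by continuity in $v$.

For fixed $w$, both terms on the left of (3.9) extend to convex, positively homogeneous functions of $v$. Their second differences are therefore nonnegative and bounded by those of the right side. Near the unit sphere, the right side has a Lipschitz gradient, uniformly in the other block variables. Hence so does each term on the left.

Thus $F_r$ is a gradient in each block variable and is uniformly Lipschitz in it on the sphere. In particular it is jointly continuous. Taking gradients in (3.9) gives
$$F_r(v,w)+F_r(-w,v)=\Lambda_r(v,v).$$
By its definition, $\Lambda_r$ satisfies the same identity. So $H$, extended with degree zero from the unit vectors, satisfies the hypotheses of Lemma 3.4, and $H=0$. The case $r=m$ gives $F=\Lambda$.

*Step 3: removing extremality.* A bounded monotone $\psi$ is extremal if $y'\psi(y)$ is positively homogeneous. To see this, divide $(Ry-z)'(\psi(Ry)-\psi(z))\ge0$ by $R$ and let $R\to\infty$.

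Suppose that $\Lambda$ is the only possible member of $\mathcal L$ that is extremal in $y_1,\dots,y_j$. We have proved this for $j=m$. Let $F\in\mathcal L$ be extremal in $y_1,\dots,y_{j-1}$. Choose cluster points $F^-$ and $F^+$ of $F(\dots,sy_j,\dots)$ as $s\to0$ and $s\to\infty$. They belong to $\mathcal L$ and are extremal in $y_1,\dots,y_{j-1}$.

The function $s\mapsto y_j'F(\dots,sy_j,\dots)$ is bounded and nondecreasing. Its two limits are $y_j'F^-$ and $y_j'F^+$, which are therefore positively homogeneous in $y_j$. So $F^\pm$ are also extremal in $y_j$, and $F^\pm=\Lambda$. Since
$$y_j'F^-\le y_j'F\le y_j'F^+,$$
we get $y_j'F=y_j'\Lambda$. Then $F$ is extremal in $y_j$, and $F=\Lambda$. Downward induction on $j$ gives $\mathcal L=\{\Lambda\}$.

Finally, (1.1) follows from scale equivariance with $R_j=1/t$. □

COROLLARY 3.1. *Let $d\ge2$ and $n=2k+1\ge5$. Let $T\in\mathcal M$ be scale equivariant, with the best breakdown point $(k+1)/n$ at some sample. Then, for all $x$ and all nonzero $y_1,\dots,y_k$,*
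$$T[tx,y_1,\dots,y_k]=\mathrm{OM}[tx,y_1,\dots,y_k]+o(t)\qquad(t\downarrow0).$$

PROOF. By (3.1), $m=k$. Then $c_{m+1}=1-c_m=1$, so $\kappa=1$. The same holds for OM. □

REMARK 3.1. (i) The condition $m\ge2$ is needed. The incenter has $m=1$ and $\kappa=1$, and $\mathrm{In}(x,Rv,0)\to(x+\|x\|v)/2$ for unit $v$. For $x\perp v$, the component of this limit along $v$ is $\|x\|/2$, while that of $\Lambda$ is $\|x\|/\pi$.

(ii) Corollary 3.1 cannot be strengthened to $T=\mathrm{OM}$. For odd $n$ and distinct points, the Jacobian of OM in $x_i$ is $E[ZZ'\mathbf I(Z'x_i\text{ is the median})]$. If no three points are collinear, it is continuous and positive definite, because the rank of $u'x_i$ changes in unit steps as $u$ turns to $-u$ in a generic plane. Take a smooth function $\chi$, invariant under similarities and permutations, whose support modulo similarities is a compact set of such samples. For small $\delta$, the estimator $\mathrm{OM}+\delta\chi\cdot(\bar x-\mathrm{OM})$ is still in $\mathcal M$ and scale equivariant. Its breakdown point is unchanged, since ratios of interpoint distances are bounded on the support of $\chi$. □

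## 4. Monotonicity, Equivariance and Definable Estimators

DEFINITION 4.1. A function is *definable* if its graph is described by a finite formula built from real constants, $+$, $\times$, $<$, $\exp$, logical connectives and quantifiers over real variables.

Semialgebraic functions are definable. So are logarithms, real powers and order statistics. Suprema, unique minimizers, unique roots and limits of definable functions are definable as well. For fixed $n$ and $d$, and with definable conventions for ties and degenerate samples, the class includes:

- the $L_1$-, halfspace, simplicial and projection depth medians;
- the minimum volume ellipsoid and minimum covariance determinant centers;
- M-, S- and MM-estimators with the Huber, bisquare, Welsch or Student losses.

We use two published facts.

(W) The real exponential field is o-minimal (Wilkie, 1996). Hence every bounded definable function on $(1,\infty)$ has a limit at infinity (van den Dries, 1998, Chapter 3).

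(B) No restriction of the sine function to a nonempty open interval is definable in the real exponential field, even with arbitrary real constants (Bianconi, 1997).

THEOREM 4.1. *Let $d\ge2$ and $n\ge3$, and let $T\in\mathcal M$ be definable. Scale equivariance is not assumed. There is a $c>0$ such that, for every unit vector $u$ and all $x_3,\dots,x_n$,*
$$\lim_{R\to\infty}T(Ru,Ru,x_3,\dots,x_n)/R=cu.\tag{4.1}$$
*Hence $\mathrm{RBP}(T,X^n)\le2/n$ at every sample. The semialgebraic estimator $\mathrm{IC}\in\mathcal M$ attains this bound at every sample.*

PROOF. By Lemma 2.1(i) and (W), the limit
$$T^*(X^n)=\lim_{s\to\infty}T(sX^n)/s$$
exists. The estimator $T^*$ is definable and scale equivariant, and it belongs to $\mathcal M$. By Lemma 2.1(ii),
$$T(Ru,Ru,x_3,\dots,x_n)-T(Ru,Ru,0,\dots,0)=O(\sqrt R).$$
So (4.1) holds with $c$ equal to the constant $c_2$ of $T^*$.

Suppose $c=0$. Then $T^*$ has $m\ge2$, and Theorem 3.1 shows that $\Lambda$ is definable. Let $K=\{z:z'y_j>0\text{ for all }j\}$, and let $u_1,\dots,u_d$ be an orthonormal basis. Suppressing the $y_j$, we have
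$$\sum_{i=1}^du_i'\{\Lambda(u_i)-\Lambda(-u_i)\}=2\kappa\,E[\|Z\|^2\mathbf I(Z\in K)]=2\kappa d\,P(Z\in K).\tag{4.2}$$
Take $y_1=u_1$ and $y_2=\dots=y_m=tu_1+\sqrt{1-t^2}\,u_2$, with $-1<t<1$. The right side of (4.2) becomes
$$\kappa d\left(\frac12+\frac{\arcsin t}{\pi}\right).$$
Since $\kappa>0$, the function $\arcsin$ is definable, and so is its inverse. This contradicts (B), so $c>0$. Example 2.2 gives the last assertion. □

REMARK 4.1. (i) No rigid-body equivariant, definable version of an estimator listed above is directionally monotone if it resists two outliers at even one sample.

(ii) None of the hypotheses can be dropped. The median ($d=1$), the coordinatewise median (not rigid-body equivariant), the $L_1$-median (not directionally monotone) and the orthomedian (not definable) all have the best breakdown point. Each satisfies the other hypotheses.

(iii) For $d=2,3$ the missing function is exactly $\arcsin$. The orthomedian is a weighted mean whose weights are sums of normalized solid angles (Durocher *et al.*, 2017). In these dimensions solid angles reduce to plane angles, by Girard's formula when $d=3$. Allowing $\arcsin$ in Definition 4.1 therefore raises the best breakdown point in $\mathcal M$ from $2/n$ to $\lfloor(n+1)/2\rfloor/n$.

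(iv) The theorem concerns exact formulas and exact equivariance. It does not obstruct numerical approximation of the orthomedian. □

The bound carries over to the tail measure of Zuo (2000),
$$B(T;u,a)=\frac{\ln P(u'T>a)}{\ln P(u'X>a)}.$$

COROLLARY 4.1. *Let $T$ be as in Theorem 4.1, and let the observations be independent copies of a centered multivariate Student vector $X$. Then $\limsup_{a\to\infty}B(T;u,a)\le2$ for every unit vector $u$, however large $n$ is.*

PROOF. Consider the event that $X_1,X_2$ lie within $\eta R$ of $Ru$ and all other observations lie within $\eta R$ of $0$. By (4.1) and Lemma 2.1(ii), for a small fixed $\eta>0$ and all large $R$, this event implies $u'T>cR/2$. With $\nu$ degrees of freedom, its probability is at least a constant times $R^{-2\nu}$. On the other hand, $P(u'X>a)$ is of order $a^{-\nu}$. Take $R=2a/c$. □
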